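# On Global Tracking for Fully Actuated Simple Mechanical Systems: Contractibility Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine when a fully actuated simple mechanical system (SMS) with unrestricted forces can track globally. A smooth memoryless control law that tracks every reference of bounded state, from every initial state, exists if and only if the configuration manifold is contractible. The manifold need not be diffeomorphic to $\mathbb R^n$.

We then consider systems with at least three degrees of freedom on a manifold that carries a navigation function. Every Morse function on the phase space that equals the usual Lyapunov function outside a compact set becomes, after a diffeomorphism, a strict Lyapunov function of some feedback. The least number of equilibria of such a feedback is the least number of cells in the simple homotopy type of the configuration space. A periodic motion along an embedded closed path can be made globally asymptotically stable exactly when the path is a deformation retract of that space. The results are illustrated on the Whitehead and Mazur manifolds and on a knotted path in $\mathbb R^3$.

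## I. Introduction

Geometric tracking laws for a fully actuated SMS are built from functions on the configuration manifold $M$. Bullo and Murray [4] obtain local tracking from an error function and a transport map. Koditschek [2] shows that a navigation function, used as a potential together with damping, gives almost-global asymptotic stabilization (AGAS), with one equilibrium for each critical point. A configuration error turns this into almost-global tracking on Lie groups [3] and on homogeneous spaces [5]. Nayak and Banavar [1] propose to do the same on other manifolds by means of an error map $E:M\times M\to M$.

The reason given in [1] for settling for almost-global convergence is that global convergence is guaranteed only when $M$ is diffeomorphic to $\mathbb R^n$. The known obstruction is weaker than this. A globally asymptotically stable (GAS) equilibrium forces the *state* space $TM$ to be Euclidean [6]. Hence $M$ must be contractible [7], even if dynamic feedback is allowed [8]. In every dimension $n\ge3$ there are contractible manifolds that are not Euclidean, and on these every navigation function has extra critical points. Two questions arise. On which manifolds is global tracking possible? When it is impossible, how many equilibria are unavoidable?

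Potential shaping and backstepping cannot settle these questions, because they reproduce first-order dynamics on $M$. The same holds for the recent theorem of Kvalheim [9], which embeds any vector field on a compact $M$ in the closed loop. We show that force feedback can do strictly more, by using the velocity as additional room in which equilibria cancel. The results are as follows.

1. Global stabilization and global tracking by smooth memoryless feedback are possible if and only if $M$ is contractible. This holds in every dimension, with no assumption on the ends of $M$ (Theorem 4).
2. Let $n\ge 3$ and let $M$ carry a navigation function. Among feedbacks with a Morse Lyapunov function of the usual form outside a compact set, the least number of equilibria is the least number of cells in the simple homotopy type of the configuration space. It is attained with AGAS (Theorem 2).
3. Under the same assumptions on $M$, a periodic motion along an embedded circle can be made GAS if and only if the circle is a deformation retract of $M$ (Theorem 3). Knotting obstructs guiding vector fields [6], [10], but it does not obstruct force feedback.

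The last two results follow from a realization theorem for Lyapunov functions on $TM$ (Theorem 1). All are existence results, and no bound is imposed on the forces.

Several ideas are borrowed. Coron and Praly [11] showed that adding an integrator can make a system stabilizable. That extra variables can lower the number of critical points is known from the theory of stable Morse numbers [13]. Non-Euclidean contractible manifolds appear as sets of minimizers in [12]. Lemma 1 is a version of Artstein's theorem [14], Lemma 2 is a Fourier–Motzkin elimination, and Lemma 4 is a form of Gromov's one-dimensional convex integration [15]. The passage from stabilization to tracking is the one in [1]. What is new is the construction of functions that decrease along a *second-order* vector field with the topology that these methods allow on $TM$.

Section II fixes terminology. Section III proves the realization theorem, and Section IV applies it to equilibria and periodic motions. Section V treats global tracking. Section VI gives examples.

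## II. Preliminaries

### A. SMS and feedback

Let $(M,\mathbb G)$ be a connected smooth Riemannian $n$-manifold without boundary. It need not be complete, so it may be the free space left by obstacles. Let $\pi:TM\to M$ be the projection, and write points of $TM$ as $(q,v)$. After cancelling any external forces, a fully actuated SMS is

$$\nabla_{\dot\gamma}\dot\gamma=u. \tag{1}$$

A *feedback* is a smooth map $(q,v)\mapsto u(q,v)\in T_qM$. The closed loops of (1) are exactly the smooth second-order vector fields on $TM$. In particular, diffeomorphisms of $M$ carry closed loops to closed loops.

A *navigation function* is a proper Morse function $\psi_0:M\to[0,\infty)$ with finitely many critical points and a single local minimum. With $W_0=-\operatorname{grad}\psi_0$, the usual backstepping design is

$$V_0=\psi_0+\tfrac12|v-W_0|^2,\qquad u_0=\nabla_vW_0+W_0-(v-W_0). \tag{2}$$

It gives $\dot V_0=-|d\psi_0|^2-|v-W_0|^2$.

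A *Morse Lyapunov function* of a feedback is a proper Morse function $V$ on $TM$, bounded below, with $\dot V<0$ away from its critical points. These critical points are exactly the equilibria. Indeed, $\dot V$ has a maximum at a critical point, so the Hessian of $V$ annihilates the closed-loop vector there.

### B. Functions on the phase space

For a smooth $V:TM\to\mathbb R$, let $\Sigma(V)=\{\partial_vV=0\}$. At $(q,v)\in\Sigma(V)$ we have $dV=\pi^*p$ for a covector $p\in T_q^*M$. At such a point $\dot V=p(v)$, whatever the force.

**Definition 1.** A point $(q,v)\in\Sigma(V)$ is *good* if $p(v)<0$.

A *fibre diffeomorphism* is a diffeomorphism $\Phi$ of $TM$ with $\pi\circ\Phi=\pi$. We shall use the following fact repeatedly:

> Replacing $V$ by $V\circ\Phi^{-1}$ moves each point $x\in\Sigma(V)$ to $\Phi(x)$ and leaves its covector $p$ unchanged.

Let $N\subset M$ be a compact submanifold without boundary, whose components may have different dimensions. Let $Z$ be a vector field on $N$, and let $A=Z(N)\subset TM$. A finite set $N$ gives equilibria. A circle with $Z\neq0$ gives a periodic orbit.

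**Definition 2.** $V$ is *standard along* $A$ if there is a vector field $W$ near $N$, with $W|_N=Z$, such that:

- near $A$, the set $\Sigma(V)$ is the graph of $W$, and the Hessian of $V$ along the fibres is nondegenerate;
- the function $\psi=V\circ W$ has critical set $N$ and satisfies $d\psi(W)=-|d\psi|^2$.

On this graph $p=d\psi$, so the points of $\Sigma(V)\setminus A$ near $A$ are good.

**Lemma 1.** *Suppose that $V$ is standard along $A$ and that all points of $\Sigma(V)\setminus A$ are good. Then there is a feedback with $\dot V<0$ off $A$, whose motions on $A$ are the integral curves of $Z$. A nondegenerate critical point of $V$ is a hyperbolic equilibrium whose unstable dimension is its Morse index. A given feedback that makes $\dot V<0$ outside a compact set can be retained outside a larger compact set.*

*Proof.* Near $A$, put $w=v-W(q)$ and $u=\nabla_vW-k\operatorname{grad}_vV$. We have $V=\psi+O(|w|^2)$ and $|\operatorname{grad}_vV|\ge c|w|$ for some $c>0$. For large $k$, therefore,

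$$\dot V\le-|d\psi|^2+|d\psi||w|+C|w|^2-kc^2|w|^2\le-\tfrac12\left(|d\psi|^2+|w|^2\right).$$

On $A$ we have $u=\nabla_ZZ$. At a nondegenerate critical point of $V$, the estimate shows that $\dot V$ has a nondegenerate maximum. The inertia theorem for the Lyapunov equation then gives the claim about hyperbolicity.

Near any point outside $A$, some feedback makes $\dot V<0$, because either $\partial_vV\ne0$ or the point is good. Since $\dot V$ is affine in $u$, a partition of unity joins these feedbacks. ∎

### C. Results from topology

**(T1)** If $M$ is contractible, then $M\times\mathbb R$ is diffeomorphic to $\mathbb R^{n+1}$. This is due to Stallings [16] for $n\ge4$. For $n=3$ it follows from work of McMillan [17] and the Poincaré conjecture; see [12, Theorem 1.3 and Appendix E]. For $n\le2$, $M$ itself is diffeomorphic to $\mathbb R^n$.

In the next two statements, $n\ge3$ and a *handlebody* is a compact connected $2n$-manifold built from handles of index at most $n$.

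**(T2)** If $H\subset\operatorname{int}D$ are handlebodies and the inclusion is a simple homotopy equivalence, then $D\setminus\operatorname{int}H$ is diffeomorphic to $\partial H\times[0,1]$.

This is the $s$-cobordism theorem [18]. It applies because the cores of the handles have codimension at least three, so all the fundamental groups involved agree.

**(T3)** Let $K$ be a finite CW complex of dimension at most $n$, simple homotopy equivalent to a handlebody $D$. Then there is an $H\subset\operatorname{int}D$ as in (T2) with one $i$-handle for each $i$-cell of $K$.

This is Wall's embedding theorem [19], whose proof attaches one handle for each cell. In our range of dimensions, the cells of dimension below $n$ embed by general position. The $n$-cells have isolated double points. These are pushed off the boundary along half Whitney discs, which exist because the lower handles already carry $\pi_1(D)$.

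## III. Realization of Lyapunov Functions by Feedback

To make the points of $\Sigma(V)$ good, we must move each one into its own half-space $\{v:p(v)<0\}$. This has to be done by a diffeomorphism of each fibre that depends smoothly on $q$, so the points may not collide. Triangular maps achieve this.

For $w\in\mathbb R^n$, write $w_{<k}=(w_1,\dots,w_{k-1})$.

**Definition 3.** A smooth map $Y:\mathbb R^n\to\mathbb R^n$ is *triangular* if $Y_k$ depends only on $w_{<k}$. A nonempty finite family $(w^i,p^i)\in\mathbb R^n\times(\mathbb R^n)^*$ is *balanced* if there are weights $\mu_i>0$ such that

$$\sum_{i:\;w^i_{<k}=c}\mu_i\,p^i_k=0\qquad\text{for all }k\text{ and all }c\in\mathbb R^{k-1}. \tag{3}$$

In the *anchored* version of these notions, each $Y_k$ must also vanish near $w_{<k}=0$, and (3) is required only for $c\ne0$.

If $Y$ is triangular, then $w\mapsto w+sY(w)$ is a diffeomorphism for every $s\in\mathbb R$.

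**Lemma 2.** *Let $K\subset\mathbb R^n\times(\mathbb R^n)^*$ be compact and contain no balanced family with at most $2^n$ members. Then there is a triangular $Y$ with $p(Y(w))<0$ for all $(w,p)\in K$. The anchored version also holds.*

*Proof.* We use induction on $n$. For $n=0$ the hypothesis says that $K$ is empty.

Write $w=(w',w_n)$ and $p=(p',p_n)$. Let $K'$ consist of the points $(w',tp'+(1-t)\tilde p')$, where

$$(w,p),(\tilde w,\tilde p)\in K,\quad w'=\tilde w',\quad t\in[0,1],\quad tp_n+(1-t)\tilde p_n=0.$$

In the anchored version, also include $(0,p')$ whenever $(w,p)\in K$ and $w'=0$. The set $K'$ is compact. A balanced family in $K'$ unfolds to a balanced family in $K$ with at most twice as many members. By induction there is thus a $Y'$ for $K'$. In the anchored version $Y'(0)=0$, so $K$ has no point with $w'=0$.

Fix $w'$, and consider the compact set of pairs $(a,b)=(p_n,\,p'(Y'(w')))$ arising from the points of $K$ over $w'$. We need a number $s$ with $b+as<0$ for all these pairs.

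If $a=0$, then $b<0$ by the choice of $Y'$. If $a>0>\tilde a$, the choice of $Y'$ gives $-\tilde b/\tilde a<-b/a$. So every lower bound on $s$ is smaller than every upper bound. The bounds tend to $-\infty$ and $+\infty$, respectively, as $a\to0$. Hence the extreme bounds, when present, are attained, and $s$ exists.

By compactness, the same $s$ works for nearby $w'$. A partition of unity gives $Y_n(w')$. In the anchored version it can be taken to vanish near $0$. ∎

**Theorem 1 (Realization).** *Let $n\ge3$, and let every component of $N$ have dimension at most $n-2$. Let $V$ have critical set $A$ and be standard along $A$. Assume that $\pi|_{\Sigma(V)}$ is proper and that the points of $\Sigma(V)$ outside some compact set are good.*

*Then there is a compactly supported diffeomorphism $\Theta$ of $TM$, equal to the identity near $A$, such that every point of $\Sigma(V\circ\Theta)\setminus A$ is good. Consequently, $V\circ\Theta$ decreases strictly off $A$ under some feedback.*

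*Proof.* Call a point of $\Sigma(V)\setminus A$ *bad* if it is not good. The bad points form a compact set. Let $Q$ be a compact subset of a chart $U$, of one of two kinds.

- **Kind (a):** $Q\subset N$, the chart $U$ meets only one component of $N$, and $W$ is defined on $U$. We use the fibre coordinate $w=v-W(q)$ and the anchored notions.
- **Kind (b):** $U\cap N=\emptyset$. We use $w=v$ and the ordinary notions.

We prove the following claim. *If there are no bad points over a closed set $C\subset M$, then after composing $V$ with a compactly supported diffeomorphism that is the identity near $A$, there are none over $C\cup Q$.*

The claim implies the theorem. First apply it to finitely many sets of kind (a) that cover $N$. The remaining bad points then project into a compact subset of $M\setminus N$. Cover this subset by the interiors of finitely many sets of kind (b), and apply the claim to these in turn, starting with $C$ equal to the complement of those interiors.

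*Step 1: removing balanced families.* The set $\Sigma_Q=(\Sigma(V)\setminus A)\cap\pi^{-1}(Q)$ is compact. In kind (a), this holds because near $A$ the only points of $\Sigma(V)$ over $N$ are those of $A$.

Choose a smooth $\chi$, compactly supported in $TU\setminus A$, that equals $1$ on an open neighborhood $O$ of $\Sigma_Q$. Consider $V+\chi f$, where $f$ is a polynomial in $(q,w)$ of degree at most $2^{n+1}$. For small $f$, there are no new critical points, there are no bad points over $C$, and the new set $\Sigma_Q$ lies in $O$.

Moreover, $V+\chi f$ is the composition of $V$ with a diffeomorphism supported in $\operatorname{supp}\chi$. To see this, put $V_t=V+t\chi f$ and integrate the vector field $-\chi f\operatorname{grad}V_t/|\operatorname{grad}V_t|^2$.

We show that for almost every small $f$, no fibre of $\Sigma_Q$ contains a balanced family of $j\le2^n$ points. Repeated points can be merged, so we take the points $w^1,\dots,w^j$ to be distinct. We normalize $\sum\mu_i=1$.

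Fix the combinatorial type of the family. This records, for each $k$, which of the vectors $(w^i_1,\dots,w^i_k)$ coincide and, in kind (a), which are zero. There are finitely many types. Let $c_k$ be the number of distinct such vectors, not counting the zero vector in kind (a). Then $c_n=j$, while $c_0=0$ in kind (a) and $c_0=1$ in kind (b).

The base point $q$ ranges over a manifold of dimension $d$, where $d\le n-2$ in kind (a) and $d=n$ in kind (b). The base point, the points $w^i$ and the weights together have

$$d+\sum_{k=1}^nc_k+(j-1)$$

degrees of freedom. Membership in $\Sigma(V+\chi f)$ and the conditions (3) impose

$$nj+\sum_{k=1}^nc_{k-1}$$

equations.

These equations are affine in $f$ with surjective linear part. Indeed, the polynomials $f$ realize arbitrary 1-jets at $j$ distinct points, and different equations in (3) involve disjoint sets of the variables $p_k^i$. By parametric transversality, for almost every $f$ the solutions form a manifold of dimension

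$$d+2j-1-c_0-nj=\begin{cases}d-1-(n-2)j&\text{in kind (a)},\\[2pt]-(n-2)(j-1)&\text{in kind (b)}.\end{cases}$$

This is negative except in kind (b) with $j=1$. In that case (3) says that $p=0$, which would be a new critical point. So there are no solutions. We replace $V$ by such a function $V+\chi f$.

*Step 2: moving the points.* For each $q\in Q$, Lemma 2 gives a triangular $Y^q$ with $p(Y^q)<0$ on the fibre of $\Sigma_Q$ over $q$. By properness, the inequality persists on $\Sigma(V)$ over a neighborhood of $q$. The only exception, in kind (a), is the graph $w=0$, near which $Y^q$ vanishes.

A partition of unity in $q$ now gives a map $Y(q,w)$, triangular in $w$ and supported over a compact subset of $U$. It vanishes near $A$ and satisfies

$$p(Y)\le0\ \text{ on }\Sigma(V),\qquad p(Y)<0\ \text{ on }\Sigma_Q.$$

The fibre diffeomorphism $\Phi_s(q,w)=(q,w+sY(q,w))$ changes $p(v)$ into $p(v)+s\,p(Y)$. For $s\ge0$ it therefore keeps all good points good. For some large $s_1$ it makes all of $\Sigma_Q$ good.

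Finally, the isotopy $\Phi_s$, $0\le s\le s_1$, moves only a relatively compact part of $\Sigma(V)$. Cut off its generating vertical vector field outside a compact neighborhood of the track of this part. We obtain a compactly supported fibre diffeomorphism that agrees with $\Phi_{s_1}$ on $\Sigma(V)$ and is the identity near $A$. This proves the claim. The feedback is given by Lemma 1. ∎

**Corollary 1.** *Let $n\ge3$, and let $V$ be a Morse function on $TM$ that equals the function $V_0$ of (2) outside a compact set. Then for some compactly supported diffeomorphism $\Theta$, the function $V\circ\Theta$ is a Morse Lyapunov function of a feedback that equals $u_0$ outside a compact set. All equilibria are hyperbolic, and they can be placed at any prescribed distinct points of the zero section.*

*Proof.* The functions $\psi\pm\frac12|v+\operatorname{grad}\psi|^2$, where $\psi$ has a nondegenerate critical point, are standard. They realize every index from $0$ to $2n$.

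By the Morse lemma and the disc theorem, a compactly supported diffeomorphism brings $V$ to such a form at the prescribed points. Orientations cause no difficulty, since a quadratic form has an orientation-reversing symmetry. The set $\Sigma(V_0)$ is the graph of $W_0$, so Theorem 1 and Lemma 1 apply. ∎

## IV. AGAS with the Least Number of Equilibria

In this section $n\ge3$ and $\psi_0$ is a navigation function on $M$. For a large regular value $c$, put

$$\bar M=\{\psi_0\le c\},\qquad D=\{V_0\le c\}.$$

If $M$ is compact, then $\bar M=M$. In general, $\bar M$ is a compact manifold whose interior is diffeomorphic to $M$.

The manifold $D$ is a disc bundle over $\bar M$ with rounded corners. It is a handlebody, and the projection $D\to\bar M$ is a simple homotopy equivalence.

**Definition 4.** The *cell number* $\kappa(\bar M)$ is the least number of cells of a finite CW complex that is simple homotopy equivalent to $\bar M$.

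**Lemma 3.** *The cell number is attained by a complex of dimension at most $n$ with one vertex.*

*Proof.* A minimal complex $K$ has one vertex, since otherwise an edge could be collapsed. Suppose that $k=\dim K>n$. We lower the dimension by cell trading.

Let $C_*$ be the cellular chain complex of the universal cover. Since $H^k(K;C_k)=0$, there is a module map $r:C_{k-1}\to C_k$ with $r\partial=\mathrm{id}$.

For each $k$-cell, wedge a disc $D^{k-1}$ onto $K$. This adds one $(k-2)$-cell and one $(k-1)$-cell. Identify $C_k$ with the span of the new $(k-1)$-cells, and slide each old $(k-1)$-cell $e$ over the new ones so that it becomes $e+r(e)$. These operations preserve the simple homotopy type.

Let $K'$ be the subcomplex obtained by omitting the $k$-cells and the new $(k-1)$-cells. It has the same fundamental group, because $k-1\ge3$. The relative chain complex has the single boundary matrix $-I$. Thus $K'$ is simple homotopy equivalent to $K$. It has the same number of cells and smaller dimension. Repeat until the dimension is at most $n$. ∎

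**Theorem 2 (Least number of equilibria).** *Let $n\ge3$, let $\psi_0$ be a navigation function, and let $q_0\in M$.*

1. *There is a feedback $u$ with a Morse Lyapunov function $V$ such that $(u,V)=(u_0,V_0)$ outside a compact set and there are exactly $\kappa(\bar M)$ equilibria. All are hyperbolic, and $(q_0,0)$ is asymptotically stable with an open dense basin of full measure.*
2. *A feedback with a Morse Lyapunov function equal to $V_0$ outside a compact set has at least $\kappa(\bar M)$ equilibria.*
3. *If the Whitehead group $\operatorname{Wh}(\pi_1M)$ vanishes, this lower bound holds for every feedback that has a Morse Lyapunov function.*

*Proof.* Take $K$ as in Lemma 3. By (T3) and (T2), $D$ has a handle decomposition with one handle for each cell of $K$. Hence there is a Morse function that equals $V_0$ outside a compact set and has $\kappa(\bar M)$ critical points, exactly one of which has index zero.

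Apply Corollary 1, placing the minimum at $(q_0,0)$. Since $V$ is proper and decreases, every solution exists for all positive time and converges to an equilibrium. The stable manifolds of the other equilibria have positive codimension and hence measure zero. This proves part 1.

In part 2, for large $c$ the manifold $D$ is also a sublevel set of $V$. It therefore has a handle decomposition with one handle for each equilibrium.

In part 3, Morse theory gives a complex homotopy equivalent to $\bar M$ with one cell for each equilibrium. If this complex is finite, the equivalence is simple because the Whitehead group vanishes. ∎

**Theorem 3 (Global stabilization of a motion).** *Let $n\ge3$, and let $M$ carry a navigation function. Let $N\subset\operatorname{int}\bar M$ be a connected compact submanifold without boundary, of codimension at least two, and let $Z$ be a vector field on $N$.*

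*If $N\hookrightarrow\bar M$ is a simple homotopy equivalence, then some feedback makes $A=Z(N)$ invariant and GAS, with the motions on $A$ given by $Z$. Conversely, if such a feedback exists, then $N\hookrightarrow M$ is a homotopy equivalence.*

*In particular, when $N$ is a circle, such a feedback exists if and only if $N$ is a deformation retract of $M$.*

*Proof.* Identify a neighborhood of $N$ with its normal bundle, and let $\psi$ be the squared norm in that bundle. Let $\tilde Z$ be the horizontal lift of $Z$ for a metric connection, so that $d\psi(\tilde Z)=0$. With $W=\tilde Z-\operatorname{grad}\psi$, the function $\psi+\frac12|v-W|^2$ is standard along $A$.

A small sublevel set $H$ of this function is a tubular neighborhood of $A$, and hence a handlebody. Take $c$ so large that $H\subset\operatorname{int}D$. By (T2), the function extends from $H$ to $TM$ without further critical points, so as to equal $V_0$ outside $D$. Theorem 1 gives the feedback.

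Conversely, if $A$ is invariant and GAS, the flow carries every compact set into a tubular neighborhood of $A$ while keeping $A$ in itself. All the relative homotopy groups of $(TM,A)$ therefore vanish.

The last statement follows from $\operatorname{Wh}(\mathbb Z)=0$. ∎

## V. Global Tracking for an SMS

We now make no assumption on the ends of $M$. A general contractible manifold has no navigation function, and $\pi|_{\Sigma(V)}$ need not be proper. A different construction is therefore needed at high speeds.

**Definition 5.** A *global tracking law* is a smooth force

$$u\big(\dot\gamma,\ \dot\gamma_{ref},\ \nabla_{\dot\gamma_{ref}}\dot\gamma_{ref}\big)\in T_\gamma M$$

with the following property. For every smooth reference $\gamma_{ref}:[0,\infty)\to M$ whose state $\dot\gamma_{ref}$ stays in a compact subset of $TM$, that state is a stable solution of (1). Moreover, every solution exists for all $t\ge0$, and its distance in $TM$ from $\dot\gamma_{ref}(t)$ tends to zero.

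### A. Changing the direction of descent

**Lemma 4 (Corrugation).** *Let $F$ and $\tau$ be smooth functions on a manifold $O$. Let $\mathcal R\subset TO$ be an open set on which $d\tau>0$, and let $\eta$ be a vector field with values in $\mathcal R$. Suppose that each fibre $\mathcal R_x$ is connected and contains a vector on which $dF<0$. Suppose also that $dF(\eta)<0$ outside a compact set.*

*Then there are $F'$ and $\eta'$, equal to $F$ and $\eta$ outside a compact set, such that $\eta'$ has values in $\mathcal R$ and $dF'(\eta')<0$. The function $F'$ can be taken arbitrarily $C^0$-close to $F$.*

*Proof.* For each $x$ in the compact set, join $\eta(x)$ within $\mathcal R_x$ to a vector on which $dF<0$. Extend this path to nearby base points. Select finitely many of these local families, and shorten each to the constant path near the edge of its domain by means of a cutoff function. Traverse them out and back, one after another.

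This gives smooth loops $\ell(x,\cdot):\mathbb R/\mathbb Z\to\mathcal R_x$, each of which meets $\{dF<0\}$. Outside a compact set they are constant and equal to $\eta(x)$.

Put $f=dF(\ell)/d\tau(\ell)$. For each $x$ there is a positive density on the circle for which $f(x,\cdot)$ has negative mean. A partition of unity makes this density smooth in $x$. After reparametrizing the loops, we may thus assume that $\bar f(x)=\int_0^1f(x,s)\,ds<0$. Set

$$h(x,s)=\int_0^s\big(\bar f(x)-f(x,\sigma)\big)\,d\sigma,$$

$$F'=F+\omega^{-1}h(x,\omega\tau),\qquad \eta'=\ell(x,\omega\tau).$$

The function $h$ is periodic in $s$ and has compact support in $x$. On that support,

$$dF'(\eta')=\bar f\,d\tau(\eta')+O(\omega^{-1}),$$

which is negative for large $\omega$. ∎

Now let $M$ be contractible, with $n\ge3$. Fix a trivialization $TM=M\times\mathbb R^n$, and let $P=M\times\mathbb R$, with points $(q,z)$. Write a vector field on $P$ as $\xi=(X,a)\in\mathbb R^n\times\mathbb R$.

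**Lemma 5 (Avoidance).** *Let $\Omega=M\times I$, where $I$ is an open half-line. Let $T\subset\Omega$ be closed in $P$, and let $\theta:\Omega\to S^{n-1}$ be smooth. Suppose that $dF(\xi)<0$ on $\Omega$.*

*Then $F$ and $\xi$ can be changed on a closed subset of $P$ contained in $\Omega$, with $F$ changing by less than $1$, so that $dF(\xi)<0$ still holds on $\Omega$ and $X\notin\mathbb R_{\ge0}\theta$ on $T$.*

*Proof.* We want $\xi$ to avoid the half-planes $\mathcal H=\mathbb R_{\ge0}\theta\times\mathbb R$.

Since $\Omega$ is contractible, there is a smooth homotopy $R_t:\Omega\to SO(n+1)$ with $R_0(\theta,0)=-\xi/|\xi|$ and $R_1=I$. For a smooth function $t:\Omega\to[0,1]$, say that $\xi$ *avoids* $t$ if $\xi(x)\notin R_{t(x)}(x)\mathcal H(x)$ for every $x\in\Omega$. Initially, $\xi$ avoids $t=0$.

Choose a function $t_\infty:\Omega\to[0,1]$ that equals $1$ on $T$ and whose support is closed in $P$. Write it as a sum, locally finite in $P$, of nonnegative compactly supported functions $\sigma$. Take these so small that adding one of them to $t$ moves $R_t$ along a path of length less than $\pi/8$ in the operator norm.

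It suffices to pass from $t$ to $t+\sigma$ by a modification supported arbitrarily near $\operatorname{supp}\sigma$, with an arbitrarily small change in $F$.

Let $\xi_0$ be the vector field at the start of this step. Cover $\operatorname{supp}\sigma$ by finitely many small open sets $O_i$. Choose them with functions $\tau_i$ such that $d\tau_i>0$ on all vectors that make an angle less than $\pi/4$ with $\xi_0$. Split $\sigma=\sum\sigma_i$, with $\sigma_i\ge0$ compactly supported in $O_i$, and add the $\sigma_i$ one at a time.

Let $t_i$ be the function obtained after $i$ additions. Let $\beta_i(x)<\pi/4$ be $\pi/8$ plus the length of the path of rotations used so far. We maintain three properties:

- $dF(\xi)<0$;
- $\xi$ avoids $t_i$;
- the angle between $\xi$ and $\xi_0$ is less than $\beta_i$.

For the $i$-th addition, let $\mathcal R\subset TO_i$ be the open cone of angle $\beta_i$ about $\xi_0$, with $R_{t_i}\mathcal H$ removed. The vector field $\eta=R_{t_i}R_{t_{i-1}}^{-1}\xi$ has values in $\mathcal R$ and equals $\xi$ outside $\operatorname{supp}\sigma_i$.

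The removed half-plane has codimension $n-1\ge2$. Each fibre of $\mathcal R$ is therefore connected and dense in the cone. The cone contains the current vector $\xi$, so each fibre of $\mathcal R$ contains a vector on which $dF<0$. Lemma 4, applied with $\tau_i$, gives the next pair $(F,\xi)$. ∎

### B. The main theorem

**Theorem 4 (Global tracking).** *For a fully actuated SMS on a connected manifold $M$, the following are equivalent.*

1. *$M$ is contractible.*
2. *For some, or equivalently every, $q_0\in M$, a smooth feedback makes $(q_0,0)$ GAS.*
3. *There is a global tracking law.*

*The equilibrium in statement 2 can be taken to be locally exponentially stable.*

*Proof.* Diffeomorphisms of $M$ act transitively, so the choice of $q_0$ is immaterial.

A constant reference shows that 3 implies 2. Under 2, the flow carries every compact subset of $TM$ into a coordinate ball. All homotopy groups of $M$ then vanish, which gives 1.

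**1 implies 2.** If $n\le2$, use (T1) and the design (2). Let $n\ge3$. By (T1), there is a proper function $F$ on $P$, bounded below, whose only critical point is a nondegenerate minimum lying in $\{z=0\}$. Start with $\xi=-\operatorname{grad}F$.

Write $S=\{\partial_zF=0\}$, and put $p=d_qF$ on $S$. We shall embed the $z$-axis in each tangent space as a curve $\Gamma_q$ such that $p(\Gamma_q(z))<0$ on $S$, except at the minimum.

*Step 1: the two tails.* Apply Lemma 5 on $\{z>1/4\}$, with constant $\theta$, to obtain $X\ne0$ for $z\ge1/2$. Then apply it on $\{z<-1/2\}$, with $\theta(q,z)=X(q,-z)/|X(q,-z)|$ and $T=\{z\le-1\}$. The function $F$ is still proper and has the same single critical point.

For $s\ge1$, the unit vectors $\theta_\pm(q,s)=X(q,\pm s)/|X(q,\pm s)|$ now satisfy

$$\theta_+(q,s)\ne\theta_-(q,s),\qquad p\big(\theta_\pm(q,s)\big)<0\ \text{ whenever }(q,\pm s)\in S. \tag{4}$$

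These conditions are open. We may therefore make $\theta_\pm$ independent of $s$ on $1\le s\le1+\delta(q)$, for a small positive function $\delta$, by slightly changing their argument $s$.

Next, reparametrize $z$ by an odd diffeomorphism that depends on $q$, fixes $[-1,1]$, and sends $1+\delta(q)$ to $2$. This does not affect the covectors $p$. So we may assume that $\theta_\pm(q,s)=\theta_\pm(q)$ for $1\le s\le2$. Put

$$e(q)=\theta_+(q)-\theta_-(q),\qquad \alpha_q=\langle e(q),\cdot\,\rangle.$$

Then $\alpha(e)>0$ and $\alpha(\theta_+(q))>0>\alpha(\theta_-(q))$.

*Step 2: the middle part.* Let

$$C=\{(q,z)\in S:\ |z|\le2,\ p\in\mathbb R\alpha_q\}.$$

For two distinct points of $C$ to lie over the same $q$, there are $2n$ conditions on the $n+2$ variables $(q,z,z')$. Since $n\ge3$, multijet transversality [20] gives a Whitney-small perturbation of $F$ after which $C\to M$ is injective. This perturbation preserves (4), properness, and the existence of a single nondegenerate critical point $o=(q_0,z_0)$, where $|z_0|<1$.

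Near $o$, the set $S$ is a graph $z=\zeta(q)$, and $p=d\psi$ for $\psi(q)=F(q,\zeta(q))$. The function $\psi$ has a nondegenerate minimum at $q_0$. Extend $\zeta$ smoothly to $M$.

On $C$, write $p=\lambda\alpha$. The function $\lambda$ vanishes only at $o$. As $C\to M$ is a closed embedding, there is a smooth $b:M\to\mathbb R$ such that

$$\lambda b<0\ \text{ on }C\setminus\{o\},\qquad b=-\alpha(\operatorname{grad}\psi)\ \text{ near }q_0.$$

These two requirements are compatible, since near $o$ the second gives $\lambda b=-|d\psi|^2$ on $C$.

There is then a smooth $Y:M\times[-2,2]\to\mathbb R^n$ with

$$\alpha(Y)=b(q),\qquad p(Y)<0\ \text{ on }S\setminus\{o\},\qquad Y=-\operatorname{grad}\psi\ \text{ near }o.$$

Indeed, on $C\setminus\{o\}$ the first condition implies the second, and on $S\setminus C$ the covectors $p$ and $\alpha$ are independent. The conditions are convex in $Y$, so a partition of unity applies.

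For a sufficiently small positive function $\varepsilon(q)$, the map

$$\tilde Y=Y+\varepsilon(q)\,(z-\zeta(q))\,e(q)$$

still satisfies $p(\tilde Y)<0$ on $S\setminus\{o\}$. Here we use that the added term vanishes on $S$ near $o$. In addition, $\partial_z\alpha(\tilde Y)>0$.

*Step 3: joining the parts.* Choose a smooth $\chi(z)\ge0$ that equals $1$ for $|z|\le3/2$ and $0$ for $|z|\ge7/4$. Choose a smooth unbounded function $h(s)$ that vanishes for $s\le1$ and has $h'>0$ for $s>1$. Define

$$\Gamma_q(z)=\chi(z)\tilde Y(q,z)+\Lambda(q)\,h(|z|)\,\theta_{\operatorname{sign}z}(q,|z|). \tag{5}$$

By (4), we have $p(\Gamma_q(z))<0$ on $S\setminus\{o\}$ for every positive function $\Lambda$. Take $\Lambda$ smooth and so large that

$$\partial_z\alpha(\Gamma_q(z))>0\quad\text{and}\quad|\Gamma_q(z)|\le\Lambda(q)h(2)\qquad\text{for }|z|\le2. \tag{6}$$

For $|z|\le3/2$, the first inequality holds for every $\Lambda$. For $3/2\le|z|\le2$, the derivative of the second term of (5) dominates. The second inequality can be met because $h(7/4)<h(2)$.

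Let $\Gamma^0$ be given by (5) with $\theta_\pm(q)$ in place of $\theta_\pm(q,|z|)$. By (6), the map $z\mapsto\alpha(\Gamma_q^0(z))$ is a diffeomorphism of $\mathbb R$. Hence

$$\Phi^0(q,z,y)=\Gamma_q^0(z)+y,\qquad y\in\ker\alpha_q,$$

is a fibre-preserving diffeomorphism from $\mathbb R\oplus\ker\alpha$ onto $TM$.

Since $\theta_+\ne\theta_-$, there is a smooth family of vector fields on $S^{n-1}$, depending on $(q,s)$ and vanishing for $s\le2$, with values $\partial_s\theta_\pm$ at the points $\theta_\pm(q,s)$. Integrating in $s$ gives diffeomorphisms $g_{q,s}$ of $S^{n-1}$. They are the identity for $s\le2$ and satisfy $g_{q,s}(\theta_\pm(q))=\theta_\pm(q,s)$.

Let $\Phi^1$ act by $g_{q,s}$ on the sphere of radius $\Lambda(q)h(s)$ in $T_qM$, and let it fix the origin. By (6), the diffeomorphism $\Phi=\Phi^1\circ\Phi^0$ sends $(q,z,0)$ to $\Gamma_q(z)$. Set

$$V=\big(F(q,z)+|y|^2\big)\circ\Phi^{-1}.$$

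This function is proper and bounded below. Its only critical point is a nondegenerate minimum at $\Phi(o,0)=(q_0,0)$.

The set $\Sigma(V)$ consists of the points $\Gamma_q(z)$ with $(q,z)\in S$, and their covectors are $p$. All are good except the minimum. Near the minimum, $\Sigma(V)$ is the graph of $-\operatorname{grad}\psi$ and the fibre Hessian is positive definite, so $V$ is standard. Lemma 1 gives a feedback $u_*$ for which $(q_0,0)$ is GAS and locally exponentially stable.

**1 and 2 imply 3.** Choose a smooth contraction $k(r,t)$ of $M$, with $k(r,0)=r$ and $k(r,1)=q_0$. By a partition of unity, there is a smooth family of vector fields $\Xi_{r,t}$ on $M$ with $\Xi_{r,t}(k(r,t))=\partial_tk(r,t)$ and with supports that are compact, locally uniformly in $r$.

Let $E(\cdot,r)$ be the time-one map of $\Xi_{r,t}$. Then $E:M\times M\to M$ is smooth, each $E(\cdot,r)$ is a diffeomorphism, and $E(r,r)=q_0$.

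As in [1], differentiate the error trajectory $E(t)=E(\gamma(t),\gamma_{ref}(t))$ twice:

$$\nabla_{\dot E}\dot E=d_1E(u)+B\big(\dot\gamma,\dot\gamma_{ref},\nabla_{\dot\gamma_{ref}}\dot\gamma_{ref}\big),$$

where $B$ is smooth. Since $d_1E$ is invertible, we may take

$$u=(d_1E)^{-1}\big(u_*(E,\dot E)-B\big). \tag{7}$$

The error then follows the GAS closed loop of $u_*$.

The map $(\dot\gamma,\dot\gamma_{ref})\mapsto(\dot E,\dot\gamma_{ref})$ is a diffeomorphism of $TM\times TM$ that takes the diagonal to $\{(q_0,0)\}\times TM$. Solutions therefore exist for all $t\ge0$. Stability and convergence carry over from the error because the reference state stays in a compact set. ∎

*Remark 1:* Suppose that a Morse Lyapunov function has exactly one critical point on each fibre, and that this point is nondegenerate. This is the case for the function (2), and whenever the fibre Hessian is positive definite. Then its restriction to $\Sigma(V)\cong M$ is a proper Morse function on $M$ with the same critical points. If there is only one, $M$ is diffeomorphic to $\mathbb R^n$. The restriction to $\mathbb R^n$ recalled in [1] is thus correct for such Lyapunov functions, though not for feedback in general.

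*Remark 2:* Welde and Kumar [5] point out that the equation for the control in [1] need not be solvable for an arbitrary error map. This difficulty does not arise in (7), because $d_1E$ is invertible. On any manifold with an error map of this kind, such as a Lie group, (7) also turns the feedback of Theorem 2 into an almost-global tracking law. Its error dynamics has $\kappa(\bar M)$ equilibria.

## VI. Examples

### A. A point mass in a contractible free space

The Whitehead manifold [21] is a contractible open subset $M\subset\mathbb R^3$ that is not simply connected at infinity. Every proper Morse function on it that is bounded below has infinitely many critical points. Otherwise $M$ would be the interior of a compact contractible 3-manifold, whose boundary is a sphere.

Nevertheless, by Theorem 4, a point mass in $M$ has a smooth feedback with a single equilibrium. This equilibrium attracts every initial position and velocity, and no trajectory leaves $M$. The point mass also has a global tracking law. The same conclusions hold on every exotic $\mathbb R^4$.

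For an example with smooth boundary, take Mazur's compact contractible domain $\bar M\subset\mathbb R^4$ [22], whose boundary is not simply connected. A navigation function on its interior has an odd number of critical points, since the Euler characteristic is one. It cannot have just one, so it has at least three.

Here $\kappa(\bar M)=1$. By Theorem 2, changing the feedback (2) on a compact set of states removes all the unwanted equilibria.

### B. A knotted periodic motion

Let $M\subset\mathbb R^3$ be an open unknotted solid torus, and let $N$ be its core with a trefoil knot tied into it.

No smooth vector field on $M$ has $N$ as a GAS invariant set. Such a flow would carry any two loops in $M\setminus N$ into a punctured tubular neighborhood of $N$, where they commute. But $\pi_1(M\setminus N)$ surjects onto the nonabelian trefoil group.

However, $N$ is a deformation retract of $M$. By Theorem 3, for any smooth positive speed profile along $N$, a smooth force feedback makes the corresponding periodic orbit attract all of $TM$.

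### C. Simply connected compact manifolds

Let $M$ be compact and simply connected, with $n\ge3$. Let $b_i$ be the rank of $H_i(M;\mathbb Z)$, and let $t_i$ be the least number of generators of its torsion subgroup. The minimal cell structure [23, Proposition 4C.1] gives

$$\kappa(M)=\sum_i(b_i+2t_i).$$

By Theorem 2, this is the exact minimum number of equilibria among all feedbacks with a Morse Lyapunov function, and it is attained with AGAS. For four degrees of freedom the minimum is $b_2+2$, whatever the smooth structure of $M$, and whether or not $M$ has a navigation function with so few critical points.
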